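# Limits of separate estimates for the convergence of gradient-based iterations for Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract—** The convergence factor of the gradient-based iteration for $AX+XB=F$ is usually chosen from quantities computed from $A$ and $B$ separately. We study how much such quantities can reveal. The coefficients are real $n\times n$ matrices of norm at most one. The matrix $B$ is known completely, and $A$ is known through a deterministic summary, consisting either of bits or of continuous real functions of $A$. We prove that, for large $n$, a summary needs order $n^2$ entries to determine the best convergence factor within a certain fixed relative error. For the smallest singular value, which governs the convergence rate, we prove a square law. For each small $\delta$, a summary of size independent of $n$ certifies the lower bound $\delta^2$, up to a logarithm, whenever the true value is at least $\delta$. For $n\ge C\delta^{-3}$, no summary of size $c\delta^6n^2$ does better, apart from logarithms. The first construction also shows that the two-dimensional operator spaces form a nonseparable metric space, the case left open by Junge and Pisier.

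## I. Introduction

The Sylvester equation

$$AX+XB=F,\qquad A,B,F\in\mathbb R^{n\times n},\tag{1}$$

arises in stability analysis, observer design and model reduction [1]. Ding and Chen solved it by a gradient-based iterative (GI) algorithm [2], which Xie, Yang, Ding and Ding extended to $\sum_iA_iXB_i+\sum_iC_iX^{\mathrm T}D_i=F$ [3]. For (1), the algorithm is

$$X(k+1)=X(k)+\frac\mu2\big[A^{\mathrm T}R(k)+R(k)B^{\mathrm T}\big],\qquad R(k)=F-AX(k)-X(k)B.\tag{2}$$

If (1) has a unique solution, (2) converges for $0<\mu<2/(\|A\|^2+\|B\|^2)$. This rule needs only one number from each coefficient. The authors of [3] asked how to choose the best $\mu$, and observed that the rate depends on the condition number of the Kronecker system.

Both questions have known answers in terms of the $n^2\times n^2$ matrix $S(A,B)=A\otimes I+I\otimes B^{\mathrm T}$; see, e.g., [4]. Put $\operatorname{sep}(A,B)=\sigma_{\min}(S)$ and $\kappa=\|S\|/\operatorname{sep}(A,B)$. The best factor is

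$$\mu_*(A,B)=\frac{4}{\|S\|^2+\operatorname{sep}(A,B)^2},\tag{3}$$

and with it the worst-case error is halved in order $\kappa^2$ steps. We ask whether these quantities can be obtained, like the rule in [3], from separate information about the coefficients.

Particular kinds of information have long been studied. For example, Stampfli expressed the norm of $X\mapsto AX+XB$ induced by the spectral norm through the functions $\|A-zI\|$ and $\|B+zI\|$ [5]; algorithm (2), however, is governed by the Frobenius norm. Varah compared sep with a separation defined by pseudospectra [6]. Rosenblum's integral formula [7] shows that, for coefficients of norm at most one, pseudospectra certify $\operatorname{sep}\ge c\delta^3$ whenever $\operatorname{sep}\ge\delta$.

The closest negative results concern sums of three or more Kronecker products. Junge and Pisier proved that the operator spaces of any fixed dimension at least three form a nonseparable metric space, leaving dimension two open [8]. Pisier gave quantitative versions [9] using quantum expanders [10]. Dimension two is related to the Smith–Ward problem on three-dimensional operator systems [11], for which a counterexample has recently been announced [12]; we do not use that work.

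This paper treats all deterministic summaries of $A$ that consist either of bits or of continuous real functions. For $\|A\|,\|B\|\le1$, with $B$ fully known, we prove the following.

- For large $n$, no summary of size $cn^2$ determines $\mu_*$ within a certain absolute relative error, even when $\kappa\le5$ (Theorem 1). The same construction settles the two-dimensional case of [8] (Corollary 1).
- For $0<\delta\le1/2$, a summary of size depending only on $\delta$ certifies $\operatorname{sep}\ge c\delta^2/\sqrt{\log(1/\delta)}$ whenever $\operatorname{sep}\ge\delta$ (Theorem 2).
- For small $\delta$ and $n\ge C\delta^{-3}$, the exponent 2 cannot be improved by any summary of size $c\delta^6n^2$ (Theorem 3).

The use of expanders to separate tensor norms comes from [8], [9]. Lemma 3 adapts the perturbation gadgets of Hamiltonian complexity [13], and Theorem 2 rests on Pisier's operator version of John's theorem [14]. To our knowledge, the realization of these separations by a single Sylvester operator, and the square law, are new.

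Section II defines summaries and prepares two lemmas. Sections III and IV treat the convergence factor and the convergence rate. Section V gives two examples, and Section VI concludes.

## II. The Equation $AX+XB=F$ and Its Summaries

We first fix the notation. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral, Frobenius and trace norms. The letters $C,c$ denote positive absolute constants that may change from line to line. Matrices are vectorized by rows, so $M\otimes M'$ represents $X\mapsto MXM'^{\mathrm T}$. We write $Y\boxplus\tilde Y=Y\otimes I+I\otimes\tilde Y$ and

$$\mathcal B_n=\{A\in\mathbb R^{n\times n}:\|A\|\le1\},\qquad\mathcal H_b=\{H\in\mathbb C^{b\times b}:0\le H\le I\}.$$

A *summary of size $q$* on a set of matrices is either an arbitrary map $\alpha$ into $\{0,1\}^q$ (a *digital* summary) or a continuous map $\alpha$ into $\mathbb R^q$ (a *continuous* summary). Its cost of computation is unrestricted. If $\alpha(A)=\alpha(A')$, every rule based on the summary and on $B$ gives the same answer for $(A,B)$ and $(A',B)$.

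Our constructions are complex, and we make them real as follows. The matrix $Y_{\mathbb R}=\begin{bmatrix}\operatorname{Re}Y&-\operatorname{Im}Y\\ \operatorname{Im}Y&\operatorname{Re}Y\end{bmatrix}$ is unitarily similar to $Y\oplus\bar Y$. For $Y,\tilde Y$ of order less than $n/2$ and $\tau>0$, define the $n\times n$ matrices

$$A=Y_{\mathbb R}\oplus\tau I,\qquad B^{\mathrm T}=\tilde Y_{\mathbb R}\oplus\tau I.\tag{4}$$

Apart from multiplicities, the singular values of $S(A,B)$ are those of

$$Y\boxplus\tilde Y,\qquad\bar Y\boxplus\tilde Y,\qquad Y+\tau I,\qquad\tilde Y+\tau I,\qquad2\tau.\tag{5}$$

We also use concentration on the unitary group [15]. If $f$ is $L$-Lipschitz on $U(N)^d$ for the $\ell_2$ sum of the Frobenius metrics, then under Haar measure

$$\Pr\{f\ge\mathbb Ef+t\}\le\exp(-cNt^2/L^2).\tag{6}$$

**Lemma 1:** Let $b$ be a positive multiple of 4. For every summary $\alpha$ of size at most $cb^2$ on $\mathcal H_b$, there are $H,H',Q\in\mathcal H_b$ with

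$$\alpha(H)=\alpha(H'),\qquad HQ=0,\qquad\operatorname{tr}(H'^2Q^2)\ge b/8.$$

*Proof* Suppose that $\alpha$ is digital. For $U\in U(b/2)$, consider the projection $H_U=\frac12\begin{bmatrix}I&U\\U^*&I\end{bmatrix}$. Then

$$\operatorname{tr}[H_V(I-H_U)]=\frac b4-\frac12\operatorname{Re}\operatorname{tr}(U^*V).$$

By (6), each set $\{V:\operatorname{Re}\operatorname{tr}(U^*V)>b/4\}$ has measure at most $e^{-c'b^2}$, with $c'>0$ absolute. For small $c$, therefore, $2^{cb^2}$ such sets cannot cover the group. Hence some $U,V$ satisfy $\alpha(H_U)=\alpha(H_V)$ and $\operatorname{Re}\operatorname{tr}(U^*V)\le b/4$. Take $H=H_U$, $H'=H_V$ and $Q=I-H_U$.

Now suppose that $\alpha$ is continuous. Among matrices of order $b/2$, those of rank at most $b/4$ form a homogeneous variety of codimension $b^2/16$. A generic real subspace of that dimension meets it only at zero. On the unit sphere of this subspace, the $(b/4)$th singular value is at least some $\eta>0$. For $M$ in the sphere, put

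$$H(M)=\phi\left(\begin{bmatrix}0&M\\M^{\mathrm T}&0\end{bmatrix}\right),\qquad\phi(t)=\min\{1,\max\{0,t/\eta\}\}.$$

Then $H(M)H(-M)=0$ and $\operatorname{tr}H(-M)^4\ge b/4$. For $c<1/16$, the Borsuk–Ulam theorem gives $M$ with $\alpha(H(M))=\alpha(H(-M))$. Take $H=H(M)$ and $H'=Q=H(-M)$. □

Next we build projections that amplify the difference between $H$ and $H'$. For $m,b\ge1$, put

$$J=2m,\qquad d=4^m=2^J,\qquad N=db.$$

Let $\mathcal T$ be the rooted tree of depth $J$ in which each internal node has four children. We write $|u|$ for the level of $u$, $u^-$ for its parent, and $\mathcal T_u$ for the subtree rooted at $u$.

There are $d$ nodes $x$ at level $m$. To each we attach a unitary $R_x\in U(N)$, and we identify the $d$ leaves of $\mathcal T_x$, in order, with the coordinates of $\mathbb C^d$. For $u\in\mathcal T_x$, let $\pi_u$ be the coordinate projection onto the leaves of $\mathcal T_u$, and define

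$$E_u^H=R_x(\pi_u\otimes H)R_x^*,\qquad E_u=E_u^I.$$

**Lemma 2:** There is an absolute constant $C_0$ such that, for all $m,b$, the $R_x$ can be chosen to satisfy

$$\sum_{|u|=k}\|E_uXE_u\|_F^2\le C_0m\,4^{J-k}\|X\|_F^2$$

for all $m\le k\le J$ and all $X\in\mathbb C^{N\times N}$ with $\operatorname{tr}X=0$.

*Proof* Choose the $R_x$ independently from Haar measure. Fix $k$ and put $\lambda=4^{J-k}\ge1$. Let $\Pi$ be the orthogonal projection onto the block diagonal matrices with $4^{k-m}$ equal blocks. Define

$$X^\circ=X-\frac{\operatorname{tr}X}{N}I,\qquad\Psi X=\big(\Pi(R_x^*X^\circ R_x)\big)_x,$$

and give such tuples the Euclidean norm. We must show that $\|\Psi X\|^2\le Cm\lambda\|X\|_F^2$.

Conjugation acts irreducibly on the traceless matrices, so

$$\mathbb E\|\Psi X\|^2=d\,\frac{4^{m-k}N^2-1}{N^2-1}\|X^\circ\|_F^2\le\lambda\|X\|_F^2.$$

Also, $\|\Psi X\|$ is $2\|X\|$-Lipschitz in $(R_x)$. For contractions $U,V\in\mathbb C^{N\times t}$, inequality (6) therefore gives

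$$\Pr\{\|\Psi(UV^*)\|>(\sqrt\lambda+s)\sqrt t\}\le e^{-cs^2Nt}.$$

These contractions have a $1/4$-net of at most $9^{2Nt}$ points in the spectral norm. The supremum over $U,V$ is at most twice the maximum over the net. Take $s$ to be a large absolute constant and use a union bound over the net, $t$ and $k$. With positive probability, for all $k$ and $X$,

$$\|\Psi X\|\le C\sqrt{\lambda\operatorname{rank}X}\,\|X\|.$$

Moreover, $|\langle\Psi X,\Psi X'\rangle|\le4d\|X\|_1\|X'\|$, because $\Pi$ contracts both norms.

We combine these bounds over dyadic scales, as in [16]. Split the singular value decomposition as $X=\sum_{i\ge0}X_i$, where $X_i$ contains the singular values with indices in $[2^i,2^{i+1})$. The numbers $a_i=2^{i/2}\|X_i\|$ satisfy $\sum a_i^2\le2\|X\|_F^2$. Hence

$$\|\Psi X\|^2\le\sum_{i,j}a_ia_j\min\{C\lambda,\,4d\,2^{-|i-j|/2}\}\le C\lambda\log d\,\|X\|_F^2.\qquad\square$$

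From now on, the $R_x$ are chosen in this way. For $H,Q\in\mathcal H_b$ and $m\le k\le J$, define

$$M_k(H,Q)=\sum_{|u|=k}(E_u^H)^2\otimes\overline{(E_u^Q)^2}.$$

We have $0\le M_k(H,Q)\le M_k(I,I)$. Let $\Omega$ be the unit vector representing $I/\sqrt N$. If $HQ=0$, then $M_k(H,Q)\Omega=0$, and Lemma 2 gives

$$\|M_k(H,Q)\|\le C_0m\,4^{J-k}.\tag{7}$$

For arbitrary $H,Q$, summing over the $d^2$ leaves gives

$$\|M_J(H,Q)\|\ge\Omega^*M_J(H,Q)\Omega=\frac db\operatorname{tr}(H^2Q^2).\tag{8}$$

## III. The Best Convergence Factor

In this section, we encode the norm of a sum of many Kronecker products in the norm of one Sylvester operator.

Fix $r\ge1$. Put $\zeta_j=e^{\mathrm i\pi j/(6r)}$ for $0\le j\le r$, and for $j\ge1$ put

$$g_j=4-|1+\zeta_j|^2,\qquad\beta_j=\frac{g_j}{\bar\zeta_j(1+\bar\zeta_j)}.$$

Let $e_0,\dots,e_r$ be the standard basis of $\mathbb C^{r+1}$. For a tuple $G=(G_1,\dots,G_r)$ of square matrices of one size, let $D=\operatorname{diag}(\zeta_0I,\dots,\zeta_rI)$ and

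$$Y(G)=D+\varepsilon\sum_{j=1}^re_je_0^{\mathrm T}\otimes G_j-\varepsilon^2D\operatorname{diag}\Big(\sum_j\frac{G_j^*G_j}{g_j},\frac{G_1G_1^*}{g_1},\dots,\frac{G_rG_r^*}{g_r}\Big).$$

For a second tuple, possibly of another matrix size, put $\tilde Y(\tilde G)=Y(\beta_1\tilde G_1,\dots,\beta_r\tilde G_r)$.

**Lemma 3:** If all $G_j,\tilde G_j$ are contractions, then as $\varepsilon\to0^+$,

$$\|Y(G)\boxplus\tilde Y(\tilde G)\|^2=4+4\varepsilon^2\Big\|\sum_jG_j^*G_j\otimes\tilde G_j^*\tilde G_j\Big\|^{1/2}+O(\varepsilon^3).$$

For fixed $r$, the error is uniform in the matrices and their sizes.

*Proof* Write $Y\boxplus\tilde Y=L_0+\varepsilon L_1+\varepsilon^2L_2$ and $\Phi=(Y\boxplus\tilde Y)^*(Y\boxplus\tilde Y)$. The space splits into blocks $(i,j)$ on which $L_0=\zeta_i+\zeta_j$. Thus $L_0^*L_0=4$ on the blocks $(j,j)$. On the other blocks it is smaller by a gap depending only on $r$. Partition $\Phi$ according to these two groups of blocks.

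Let $\lambda=\lambda_{\max}(\Phi)=4+O(\varepsilon)$. For small $\varepsilon$, the matrix $\lambda-\Phi_{22}$ is positive definite. Since $\lambda-\Phi$ is singular and positive semidefinite,

$$\lambda=\lambda_{\max}\big(\Phi_{11}+\Phi_{12}(\lambda-\Phi_{22})^{-1}\Phi_{21}\big).$$

Here $\Phi_{11}$ has no term of first order, and $\Phi_{21}=O(\varepsilon)$. It follows that $\lambda=4+\varepsilon^2\max_\psi\chi(\psi)+O(\varepsilon^3)$, where $\psi=(\psi_0,\dots,\psi_r)$ ranges over unit vectors in the blocks $(j,j)$ and

$$\chi(\psi)=\|L_1\psi\|^2+2\operatorname{Re}\langle L_0\psi,L_2\psi\rangle+\big\|(4-L_0^*L_0)^{-1/2}(L_0^*L_1+L_1^*L_0)\psi\big\|^2.$$

The inverse is taken on the second group of blocks.

Put $\hat G_j=\beta_j\tilde G_j$. The vector $(L_0^*L_1+L_1^*L_0)\psi$ is supported on the blocks $(j,0)$ and $(0,j)$ with $j\ge1$. Its components there are

$$(1+\bar\zeta_j)(G_j\otimes I)\psi_0+2\zeta_j(I\otimes\hat G_j^*)\psi_j,$$
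$$(1+\bar\zeta_j)(I\otimes\hat G_j)\psi_0+2\zeta_j(G_j^*\otimes I)\psi_j.$$

Expand their squared norms and divide by $g_j$. Together with $\|L_1\psi\|^2$, the terms that do not mix $\psi_0$ and $\psi_j$ add up to

$$\sum_j\frac4{g_j}\Big(\|(G_j\otimes I)\psi_0\|^2+\|(I\otimes\hat G_j)\psi_0\|^2+\|(G_j^*\otimes I)\psi_j\|^2+\|(I\otimes\hat G_j^*)\psi_j\|^2\Big).$$

This is cancelled exactly by $2\operatorname{Re}\langle L_0\psi,L_2\psi\rangle$. By the choice of $\beta_j$, what remains is

$$\chi(\psi)=8\operatorname{Re}\sum_{j\ge1}\psi_j^*(G_j\otimes\tilde G_j)\psi_0.$$

Its maximum is four times the norm of the block column $(G_j\otimes\tilde G_j)_j$. □

**Theorem 1:** There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\alpha$ is a summary of size at most $cn^2$ on $\mathcal B_n$, then there are $A,A',B\in\mathcal B_n$ with $\alpha(A)=\alpha(A')$ and

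$$\|S(A',B)\|\ge(1+c)\|S(A,B)\|,\qquad\mu_*(A,B)\ge(1+c)\mu_*(A',B).$$

Both equations have $\kappa\le5$.

*Proof* Fix an absolute $m\ge3$ with $C_0m\le d/32$. Take $r=d^2$, and index tuples by the leaves $j$ of $\mathcal T$. Put

$$Y_H=e^{\mathrm i\pi/6}Y\big((E_j^H)_j\big),\qquad\tilde Y_Q=e^{\mathrm i\pi/6}\tilde Y\big((\overline{E_j^Q})_j\big).$$

Let $b$ be the largest multiple of 4 with $2(r+1)db<n$. Then $b\ge cn$ for large $n$. Apply (4) with $\tau=1/4$, and call the results $2A(H)$ and $2B(Q)$. For small $\varepsilon$, both $A(H)$ and $B(Q)$ lie in $\mathcal B_n$.

At $\varepsilon=0$, the first matrix in (5) has norm 2 and singular values in $[1,2]$. The next three have singular values in $[1,\sqrt3]$. Hence, for small $\varepsilon$,

$$\|S(A(H),B(Q))\|=\tfrac12\|Y_H\boxplus\tilde Y_Q\|,\qquad\operatorname{sep}(A(H),B(Q))=\tfrac14,$$

and $\kappa\le5$.

The map $H\mapsto A(H)$ is continuous, so Lemma 1 applies to $H\mapsto\alpha(A(H))$. For the resulting $H,H',Q$, (7) and (8) give

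$$\|M_J(H,Q)\|\le d/32,\qquad\|M_J(H',Q)\|\ge d/8.$$

By Lemma 3,

$$\|Y_{H'}\boxplus\tilde Y_Q\|^2-\|Y_H\boxplus\tilde Y_Q\|^2\ge4\varepsilon^2\sqrt{d/32}-C\varepsilon^3.$$

If $\varepsilon$ was fixed as a sufficiently small absolute constant, this is a positive absolute constant. Take $A=A(H)$, $A'=A(H')$ and $B=B(Q)$, and use (3). □

An *operator space* is a complex linear space of bounded operators on a Hilbert space. For a linear map $u$ between two such spaces, put $\|u\|_{cb}=\sup_n\|u\otimes\mathrm{id}_{\mathbb C^{n\times n}}\|$. The distance between spaces of equal finite dimension is $\log\inf\|u\|_{cb}\|u^{-1}\|_{cb}$, where $u$ ranges over isomorphisms.

**Corollary 1:** The metric space of two-dimensional operator spaces is not separable.

*Proof* Keep $m,d,r$ as above. For $s\ge1$, let $E_j^{(s)}$ be the leaf projections of Lemma 2 in dimension $N_s=d^s$. The quadratic form $q_s(X)=\sum_j\|E_j^{(s)}XE_j^{(s)}\|_F^2$ has largest eigenvalue $d$, with eigenvector $I$. Lemma 2 gives

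$$q_s(X)\le d\,|\operatorname{tr}X|^2/N_s+(d/32)\|X\|_F^2.$$

Let $s\ne t$, and let $X=U\Sigma V^*$ be a thin singular value decomposition of an $N_s\times N_t$ matrix with $\|X\|_F=1$. The Cauchy–Schwarz inequality gives

$$\sum_j\operatorname{tr}(X^*E_j^{(s)}XE_j^{(t)})\le q_s(U\Sigma U^*)^{1/2}\,q_t(V\Sigma V^*)^{1/2}.$$

Since $(\operatorname{tr}\Sigma)^2\le\min\{N_s,N_t\}$, the form in the larger dimension is at most $1+d/32\le d/16$. The other is at most $d$. Thus $\|\sum_jE_j^{(s)}\otimes\overline{E_j^{(t)}}\|$ is at most $d/4$ for $s\ne t$, and equals $d$ for $s=t$.

Lemma 3 now gives nonscalar matrices $Y_s,\tilde Y_s$ of norm at most 2, and constants $a_0<a_1$, with

$$\|Y_s\boxplus\tilde Y_s\|\ge a_1,\qquad\|Y_t\boxplus\tilde Y_s\|\le a_0\quad(t\ne s).$$

For each nonempty $\mathcal I\subset\mathbb N$, put $Y_{\mathcal I}=\bigoplus_{s\in\mathcal I}Y_s$ and $\mathcal E_{\mathcal I}=\operatorname{span}\{I,Y_{\mathcal I}\}$.

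Suppose that a countable dense family exists, and let $\eta>0$. Each $\mathcal E_{\mathcal I}$ has an isomorphism $u$ onto a member of the family with $\|u\|_{cb},\|u^{-1}\|_{cb}\le1+\eta$. There are uncountably many $\mathcal I$. So two distinct sets $\mathcal I,\mathcal I'$ use the same member and have pairs $(u(I),u(Y_{\mathcal I}))$ within $\eta$ in each component. We may assume that some $s$ lies in $\mathcal I\setminus\mathcal I'$. Testing with $\tilde Y_s$ gives

$$a_1/(1+\eta)\le(1+\eta)a_0+3\eta,$$

which is false for small $\eta$. □

## IV. The Convergence Rate

In this section, we show that summaries determine the separation up to a square, and essentially no better. We begin with the positive result.

Pisier proved that every $r$-dimensional operator space admits an isomorphism $u$ onto the operator Hilbert space $OH_r$ with $\|u\|_{cb}\|u^{-1}\|_{cb}\le\sqrt r$ [14]. We use this in the following form. There are fixed operators $O_1,\dots,O_r$ with $\|\sum\lambda_iO_i\|=\|\lambda\|_2$ such that, for any matrices $A_1,\dots,A_r$ of one size, some $W\in\mathbb C^{r\times r}$ satisfies

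$$\nu_W\le\Big\|\sum_jA_j\otimes B_j\Big\|\le\sqrt r\,\nu_W,\qquad\nu_W:=\Big\|\sum_{i,j}W_{ij}O_i\otimes B_j\Big\|,\tag{9}$$

for all matrix tuples $(B_j)$. In particular, $|W_{ij}|\le\|A_j\|$.

**Theorem 2:** Let $0<\delta\le1/2$. For every $n$, there is a digital summary $\alpha$ of size at most $C\delta^{-4}\log^3(1/\delta)$ on $\mathcal B_n$ such that, for all $A,A',B\in\mathcal B_n$,

$$\alpha(A)=\alpha(A'),\quad\operatorname{sep}(A,B)\ge\delta\quad\Longrightarrow\quad\operatorname{sep}(A',B)\ge\frac{c\,\delta^2}{\sqrt{\log(1/\delta)}}.$$

The same holds for a continuous summary whose size is bounded in terms of $\delta$ alone.

*Proof* Put $s_A(z)=\sigma_{\min}(zI-A)$, a 1-Lipschitz function. Tile the plane by closed squares of side $\delta/20$. Let $\Delta$ be the union of the squares whose centers satisfy $s_A\le\delta/2$. It lies in $|z|\le2$ and contains the spectrum of $A$ in its interior. Also, $s_A\le0.55\delta$ on $\Delta$, and $s_A\ge0.45\delta$ on $\partial\Delta$.

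The boundary consists of $O(\delta^{-2})$ edges $e$, with midpoints $z_e$. Consider the contractions

$$A_{e,i}=(\delta/4)^{i+1}(z_eI-A)^{-i-1},\qquad0\le i<C\log(1/\delta).$$

Their number is $r=O(\delta^{-2}\log(1/\delta))$. Choose $W$ for them as in (9). The summary records $\Delta$ and, for each entry of $W$, a grid cell of diameter $\delta/r^2$ that contains it. This has the stated size.

Suppose that $\operatorname{sep}(A,B)\ge\delta$. Testing $S$ on a product vector gives $\delta\le s_A(z)+\sigma_{\min}(zI+B)$. Hence $\|(zI+B)^{-1}\|\le3/\delta$ on $\Delta$, and Rosenblum's formula gives

$$S(A,B)^{-1}=\frac1{2\pi\mathrm i}\int_{\partial\Delta}(zI-A)^{-1}\otimes(zI+B^{\mathrm T})^{-1}\,dz.$$

Expanding the first resolvent about each $z_e$ yields $S(A,B)^{-1}=\sum_e\sum_{i\ge0}A_{e,i}\otimes B_{e,i}$, where

$$B_{e,i}=\frac{(4/\delta)^{i+1}}{2\pi\mathrm i}\int_e(z_e-z)^i(zI+B^{\mathrm T})^{-1}dz,\qquad\|B_{e,i}\|\le\frac{10^{-i}}\delta.$$

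The terms with $i\ge C\log(1/\delta)$ have total norm at most 1.

If $\alpha(A')=\alpha(A)$, the same expansion holds for $A'$ with the same $B_{e,i}$, and $|\nu_W-\nu_{W'}|\le1$. By (9),

$$\|S(A',B)^{-1}\|\le1+\sqrt r\,\big(\|S(A,B)^{-1}\|+2\big)\le C\delta^{-2}\sqrt{\log(1/\delta)}.$$

For a continuous summary, record the distance from $A$ to each nonempty fiber of the digital one. Equal records place $A'$ in the closure of the fiber of $A$, and sep is continuous. □

**Theorem 3:** There are absolute constants $\delta_0,c,C>0$ with the following property. Let $0<\delta\le\delta_0$ and $n\ge C\delta^{-3}$, and let $\alpha$ be a summary of size at most $c\delta^6n^2$ on $\mathcal B_n$. Then there are $A,A',B\in\mathcal B_n$ with $\alpha(A)=\alpha(A')$, $\|S(A,B)\|=\|S(A',B)\|=2$, and

$$\operatorname{sep}(A,B)\ge\delta,\qquad0<\operatorname{sep}(A',B)\le\delta^2\log^C(1/\delta).$$

The proof follows a construction and two lemmas. We use the tree of Section II, now with $m$ large.

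*The eigenvalues.* Put $\rho=2^{-1-1/J}$ and $\gamma=1-2\rho$. Then

$$\frac1{2J}\le\gamma\le\frac1J,\qquad2^{-k-1}\le\rho^k\le2^{-k}\quad(0\le k\le J).$$

Assign to the root the square $[-1,1]^2\subset\mathbb C$. Given the square $K_u$ of a node, assign to its children the four corner squares of $K_u$ obtained by scaling by $\rho$. Let $z_u$ be the center of $K_u$, and put $w_u=z_u+\gamma\rho^{|u|}\in K_u$. All these points are distinct.

*The matrices.* Given $H\in\mathcal H_b$, attach to each node other than the root the weight

$$\Gamma_u=I\quad(|u|<m),\qquad\Gamma_u=E_u^H\quad(|u|=m),\qquad\Gamma_u=E_u\quad(|u|>m).$$

On $\mathcal K=\bigoplus_{u\in\mathcal T}\mathbb C^N$, define $(\Gamma f)(u)=\Gamma_uf(u^-)$, with value zero at the root. The part of $\Gamma$ from level $l-1$ to level $l$ has norm at most 2 for $l\le m$. It has norm at most 1 for $l>m$, because the projections of siblings are then orthogonal.

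Put $T=(I-\Gamma)^{-1}=\sum_{i=0}^J\Gamma^i$. Let $Z=\operatorname{diag}(z_uI)$, and let $\Lambda$ be the projection onto the leaves. In the rest of this section,

$$Y=Y_H=\begin{bmatrix}T^*&0\\0&T^{-1}\end{bmatrix}\begin{bmatrix}Z&2^{-J}\Lambda\\0&Z\end{bmatrix}\begin{bmatrix}T^{-*}&0\\0&T\end{bmatrix}.$$

For $g$ holomorphic near the points $z_u$,

$$g(Y)=\begin{bmatrix}T^*g(Z)T^{-*}&2^{-J}T^*\Lambda g'(Z)T\\0&T^{-1}g(Z)T\end{bmatrix}.\tag{10}$$

Define $\tilde Y=\tilde Y_Q$ in the same way, using the points $w_u$ and the complex conjugates of the weights formed from $Q$. Finally, put

$$L(H,Q)=Y_H\otimes I-I\otimes\tilde Y_Q.$$

This matrix is invertible. Its inverse is the function $1/(z-w)$ of the commuting pair $(Y\otimes I,I\otimes\tilde Y)$.

**Lemma 4:** For all $H,Q\in\mathcal H_b$, we have $\|Y_H\|,\|\tilde Y_Q\|\le CJ^2$. If $HQ=0$, then

$$\|L(H,Q)^{-1}\|\le CJ^{11}2^J.$$

*Proof* We estimate functions supported on one subtree, sum over a level, and then decompose $1/(z-w)$ into such functions.

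*Step 1: one subtree.* Let $|a|=k$ and $\theta_k=2^{\min\{k,J-k\}}$. Call $g$ *$a$-adapted* if it vanishes near $z_u$ for all $u\notin\mathcal T_a$ and, for $u\in\mathcal T_a$,

$$|g(z_u)|\le1,\qquad|g'(z_u)|\le2^k,\qquad|g(z_u)-g(z_{u^-})|\le2^{k-|u|},$$

where the last condition is required only for $u\ne a$. Use the same definition with the points $w_u$ for $\tilde Y$.

Let $P_a$ be the coordinate projection onto $\mathcal T_a$, and put $V_a=T^{-1}P_aT$. The range of $P_a$ is invariant under $\Gamma$. Therefore

$$V_a=P_aV_a,\qquad P_aT=TP_aV_a,\qquad\|TP_a\|\le(J+1)2^{\max\{m-k,0\}}.$$

Let $\nabla g$ be the diagonal operator with entries $g(z_u)-g(z_{u^-})$, and zero at the root. Then

$$T^{-1}g(Z)T=g(Z)+\nabla g\sum_{i=1}^J\Gamma^i.$$

The operator $\Gamma^iP_a$ has norm at most $2^i$, and its range lies on levels at least $k+i$ of $\mathcal T_a$. Thus $\|T^{-1}g(Z)TP_a\|\le J+1$ for $a$-adapted $g$. The same bound holds with $g(Z)^*$ in place of $g(Z)$.

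It follows that the lower diagonal, upper diagonal and corner blocks of (10) have the respective forms

$$P_aX_1V_a,\qquad V_a^*X_2P_a,\qquad V_a^*X_3V_a,\tag{11}$$

where

$$\|X_1\|,\|X_2\|\le J+1,\qquad\|X_3\|\le2^{k-J}\|TP_a\|^2\le(J+1)^2/\theta_k.$$

At the root, $V_a=I$ and $g(z)=z/C$ is adapted. This bounds $\|Y\|$, and likewise $\|\tilde Y\|$.

*Step 2: one level.* Assume that $HQ=0$. We claim that

$$\Big\|\sum_{|a|=k}V_a^*V_a\otimes\tilde V_a^*\tilde V_a\Big\|\le CJ^3\theta_k^2.\tag{12}$$

The vector $V_af$ vanishes outside $\mathcal T_a$ and equals $f$ on $\mathcal T_a\setminus\{a\}$. Its value at $a$ is $f(a)+\sum_v\Gamma_{av}f(v)$, where $v$ ranges over the proper ancestors of $a$ and $\Gamma_{av}$ is the product of the weights along the edges from $v$ to $a$. By the Cauchy–Schwarz inequality, $V_a^*V_a\le(J+1)D_a$. Here $D_a\le I$ is block diagonal, with

$$D_a(v)=\begin{cases}I,&v\in\mathcal T_a,\\ \Gamma_{av}^*\Gamma_{av},&v\text{ a proper ancestor of }a,\\0,&\text{otherwise.}\end{cases}$$

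It suffices to bound $\sum_{|a|=k}D_a(v)\otimes\tilde D_a(v')$ for each pair $v,v'$. If $k\le m$, the sum has $4^k=\theta_k^2$ terms of norm at most 1. If $k>m$, there are three cases.

- If $|v|\ge k$ or $|v'|\ge k$, at most one term is nonzero.
- If $m\le|v|<k$, the nonzero $D_a(v)$ are mutually orthogonal projections $E_a$, so the sum has norm at most 1. The same applies to $v'$.
- If $|v|,|v'|<m$, the sum is at most $M_k(H,Q)$. By (7), its norm is at most $C_0m\theta_k^2$.

This proves (12). If either $V_a$ or $\tilde V_a$ in (12) is replaced by $P_a$, or both are, the norm is at most $J+1$, since the $P_a$ are orthogonal.

Let $g_a,\tilde g_a$ be $a$-adapted for each $a$ at level $k$. Insert (11) into the nine possibly nonzero blocks of $\sum_ag_a(Y)\otimes\tilde g_a(\tilde Y)$, and apply

$$\Big\|\sum_aU_a^*X_aU_a'\Big\|\le\Big\|\sum_aU_a^*U_a\Big\|^{1/2}\max_a\|X_a\|\,\Big\|\sum_aU_a'^*U_a'\Big\|^{1/2}.$$

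The factor $V_a\otimes\tilde V_a$ occurs on both sides only in the product of the two corner blocks. There the middle factor is at most $(J+1)^4/\theta_k^2$, so that block has norm at most $CJ^7$. Every other block has norm at most $CJ^5\theta_k$. Hence

$$\Big\|\sum_{|a|=k}g_a(Y)\otimes\tilde g_a(\tilde Y)\Big\|\le CJ^7\theta_k.\tag{13}$$

*Step 3: the inverse.* Group the pairs $(z_u,w_{u'})$ by the last common ancestor $a$ of $u$ and $u'$, and let $k=|a|$. Each of $u,u'$ either equals $a$ or belongs to the subtree of one child of $a$. They do not belong to the same child subtree. This gives at most 21 types.

For each type, $z_u$ lies in a set that is $\{z_a\}$ or a child square, and $w_{u'}$ lies in a set that is $\{w_a\}$ or a child square. A horizontal or vertical strip of width $\gamma\rho^k$ separates these two convex sets. So there are $\xi\in\{\pm1,\pm\mathrm i\}$, depending only on the type, and a point $p_a$ such that

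$$\operatorname{Re}\xi(z-p_a)\ge\gamma\rho^k/2,\qquad\operatorname{Re}\xi(p_a-w)\ge\gamma\rho^k/2$$

on the two sets. Near their product,

$$\frac1{z-w}=\xi\rho^{-k}\int_0^\infty e^{-t\xi(z-p_a)/\rho^k}\,e^{-t\xi(p_a-w)/\rho^k}\,dt.$$

Extend each exponential by zero near the eigenvalues outside its set. On its set, it is bounded by $e^{-\gamma t/2}$, and its derivative is bounded by $t\rho^{-k}e^{-\gamma t/2}$. Also, $|z_u-z_{u^-}|$ and $|w_u-w_{u^-}|$ are at most $C2^{-|u|}$. Inside $\mathcal T_a$, the extension by zero creates jumps only between $a$ and its children. Each factor is therefore $C(1+t)e^{-\gamma t/2}$ times an $a$-adapted function.

Sum over levels and types, and use (13) and $2^k\theta_k\le2^J$:

$$\|L(H,Q)^{-1}\|\le C\sum_{k=0}^J2^kJ^7\theta_k\int_0^\infty(1+t)^2e^{-\gamma t}dt\le CJ^{11}2^J.\qquad\square$$

**Lemma 5:** If $J$ exceeds an absolute constant and $\operatorname{tr}(H^2Q^2)\ge b/8$, then $\|L(H,Q)^{-1}\|\ge4^J$.

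*Proof* The root-to-root block of the corner in (10) is $2^{-J}\sum_jg'(z_j)(E_j^H)^2$, where $j$ ranges over the leaves. Since $\partial_z\partial_w(z-w)^{-1}=2(w-z)^{-3}$, the inverse has the block

$$\Xi=2\cdot4^{-J}\sum_{j,l}\frac{(E_j^H)^2\otimes\overline{(E_l^Q)^2}}{(w_l-z_j)^3}.$$

Put $\tau_{jl}=N^{-1}\operatorname{tr}[(E_j^H)^2(E_l^Q)^2]$. Then $0\le\tau_{jl}\le1/d$ and $\tau_{jj}\ge1/(8d)$.

For every leaf, $w_j-z_j=\gamma\rho^J$. The leaf centers are $2\rho^J$-separated points in the plane, and $|w_l-z_j|\ge|z_l-z_j|/2$ for $l\ne j$. Summing over annuli gives

$$\sum_{l\ne j}|w_l-z_j|^{-3}\le C\rho^{-3J}.$$

There are $d^2$ leaves, $d=2^J$ and $\rho^{-3J}=8^{J+1}$. Thus

$$|\Omega^*\Xi\,\Omega|\ge2\cdot4^{-J}\rho^{-3J}d\Big(\frac1{8\gamma^3}-C\Big)\ge16\cdot4^J\Big(\frac{J^3}8-C\Big).$$

This is at least $4^J$ for large $J$. □

*Proof of Theorem 3* Let $M=CJ^2\ge1$ be the bound on $\|Y_H\|$ and $\|\tilde Y_Q\|$ in Lemma 4. Apply (4), with $\tau=1$, to the matrices

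$$\frac{Y_H+2\mathrm iMI}{3M},\qquad-\frac{\tilde Y_Q+2\mathrm iMI}{3M}.$$

Their order is less than $3\cdot8^Jb$, so this is possible when $6\cdot8^Jb\le n$. Call the results $A(H),B(Q)\in\mathcal B_n$.

The first matrix in (5) is $L(H,Q)/(3M)$. The next three have singular values in $[2/3,2]$, and the last equals 2. Hence $S(A(H),B(Q))$ is invertible and has norm 2. By Lemmas 4 and 5, for an absolute $c_1\in(0,1]$,

$$\operatorname{sep}(A(H),B(Q))\ \begin{cases}\ge c_1J^{-13}2^{-J},&\text{if }HQ=0,\\ \le4^{-J},&\text{if }\operatorname{tr}(H^2Q^2)\ge b/8.\end{cases}$$

Choose the largest even $J$ with $c_1J^{-13}2^{-J}\ge\delta$. For small $\delta_0$, this $J$ is large enough for Lemma 5. It satisfies $2^J\le1/\delta$ and $4^{-J}\le C\delta^2\log^{26}(1/\delta)$.

Let $b$ be the largest multiple of 4 with $6\cdot8^Jb\le n$. Since $n\ge C\delta^{-3}$, we have $b\ge c\delta^3n$. The map $H\mapsto A(H)$ is continuous, so Lemma 1 applies to $H\mapsto\alpha(A(H))$. With the resulting $H,H',Q$, take $A=A(H)$, $A'=A(H')$ and $B=B(Q)$. □

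## V. Examples

The first example shows the interaction used in Section III. The second applies Theorem 3 to spectral data.

**Example 1** Let $Y_\varepsilon=\begin{bmatrix}1&0\\ \varepsilon&\mathrm i\end{bmatrix}$. The expansion in the proof of Lemma 3 gives

$$\|Y_\varepsilon\boxplus Y_0\|^2=4+2\varepsilon^2+O(\varepsilon^3),\qquad\|Y_\varepsilon\boxplus Y_\varepsilon\|^2=4+(4+2\sqrt2)\varepsilon^2+O(\varepsilon^3).$$

Each perturbation contributes $2\varepsilon^2$ by itself, and together they contribute a further $2\sqrt2\,\varepsilon^2$. When the perturbed entries are matrices, this last term involves their Kronecker product.

**Example 2** Fix $\lfloor\sqrt n\rfloor$ points $z$ in the plane, including zero. Let $\alpha(A)$ list the coefficients of the characteristic polynomials of $A$ and of $(zI-A)^*(zI-A)$ at these points. This continuous summary has size $O(n^{3/2})$. It determines all eigenvalues of $A$ and all singular values of the chosen shifts.

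For large $n$, Theorem 3 applies with $\delta=Cn^{-1/12}$. It gives two uniquely solvable equations with the same $B$ and the same spectral data. Algorithm (2), with its best factor, halves the error of the first in $O(n^{1/6})$ steps. For the second, every choice of $\mu$ needs at least $n^{1/3}/\log^Cn$ steps in the worst case.

## VI. Conclusions

We have studied what deterministic digital or continuous summaries of one coefficient reveal about the GI algorithm for the Sylvester equation. For large $n$, a summary of size $o(n^2)$ cannot give the best convergence factor to arbitrary accuracy. For coefficients of norm at most one, a separation of at least $\delta$ can be certified at the level $\delta^2$, up to logarithms, from information of size independent of $n$. For fixed small $\delta$ and large $n$, a summary of size $o(n^2)$ improves this by logarithmic factors at most. The negative results also bind rules for the general equation of [3], which contains (1).

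These statements concern information. They do not restrict methods, such as the power method, that work with both full coefficients, and no efficiency is claimed for the summary in Theorem 2. The constant in Theorem 1 is small and has not been optimized. Its best value, and the exact logarithmic factor in the square law, remain open.
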